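\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Finite bipartite systems above efficiency one half:\\ stronger transfer entropy inequalities for Maxwell's demon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stationary bipartite Markov process, the rate of work $-\sigma_x$ extracted by one subsystem is bounded by the information flow $h_x$. This flow is bounded separately by the dissipation $\sigma_y$ of the demon and by the transfer entropy rate. We show that the last two bounds are coupled. For every finite irreducible network in which all transitions can be reversed, the transfer entropy exceeds $h_x$ by an explicit positive amount whenever $h_x>\sigma_y/2$. Likewise, at an efficiency $-\sigma_x/\sigma_y$ above $1/2$, only an explicit fraction of the transfer entropy can become work, whatever the size or speed of the demon. The threshold $1/2$ cannot be lowered. The bounds are asymptotically optimal for small heat per jump and, near unit efficiency, for large heat per jump. For a two level subsystem at efficiency above $1/2$, we find the exact optimum over all finite demons, provided that the level splitting is at most $4k_BT$ or the efficiency is sufficiently high. A four state system approaches this optimum.
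\end{abstract}

\section{Introduction}

Since Szilard's analysis of Maxwell's demon \cite{szil29}, information has been regarded as a resource that can be exchanged for work (see \cite{parr15} for a review). Under repeated feedback, the quantity that limits this exchange is the transfer entropy from the system to its controller \cite{saga12,ito13}. If the controller is itself a Markov device, as in a bipartite system, its dissipation and the flow of information can be treated within the same model \cite{alla09,hart14,horo14}.

For a subsystem $x$ coupled to a demon $y$, Hartich, Barato and Seifert \cite{hart14} proved that the rate of extracted work $-\sigma_x$ is at most the information flow $h_x$. They also proved that $h_x$ exceeds neither the dissipation $\sigma_y$ of the demon nor the transfer entropy rate $\T$. This hierarchy has been extended to diffusive, multipartite and non-bipartite dynamics \cite{sand14,horo15,chet19}, and a related bound for general control problems has appeared recently \cite{leig26}. Ito \cite{ito16} identified $\T-h_x$ with the transfer entropy of the time reversed process, a quantity that is as hard to evaluate as $\T$. Uncertainty relations sharpen the bounds involving $h_x$ and the heat, at the price of introducing current variances \cite{tano23}.

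The result closest to ours is the trade-off for sensors in \cite{hart16}: if $h_x=\T$ holds exactly, then $h_x\le\sigma_y/2$. Matsumoto and Sagawa \cite{mats18} related it to sufficient statistics and noted that it extends to feedback. Away from exact equality, the quantitative relations in \cite{hart16,mats18} concern linear Langevin models. We know of no general estimate of how far $h_x$ must stay below $\T$ when $h_x>\sigma_y/2$.

Here we obtain such an estimate for all finite irreducible bipartite networks whose transitions can be reversed, without assuming a separation of time scales. Inequality (\ref{mainh}) subtracts from $\T$ a term that is given explicitly by the rates and the stationary distribution, and that is positive whenever $h_x>\sigma_y/2$. Inequality (\ref{mainw}) is the corresponding bound on the work at efficiency above $1/2$. Apart from the efficiency it contains a single parameter, which is fixed by the rates of $x$ alone.

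Both inequalities are optimal in their threshold and in two asymptotic regimes. For a two level subsystem we determine the exact optimum (\ref{optimum}) under a condition that holds, in particular, for all level splittings up to $4k_BT$. Finally, although $\sigma_y$ and $\T$ cannot be ordered in general \cite{hart14}, we show that $\sigma_y<\T$ above an explicit efficiency.

Sec.~\ref{sec2} collects the definitions and the properties of the reversed process. In Sec.~\ref{sec3} we represent the $x$ jumps by thermal contacts, which leads to lower bounds on $\T$. The new inequalities are derived in Sec.~\ref{sec4}, and Sec.~\ref{sec5} shows in which sense they are optimal. Sec.~\ref{sec6} contains our conclusions. Two technical estimates are proved in the appendices.

\section{Bipartite systems and time reversal}
\label{sec2}

\subsection{Definitions and known inequalities}

We use the notation of \cite{hart14} and set $k_BT=1$. A state $z=(x,y)$ is a pair $(\alpha,i)$ with $1\le\alpha\le\Omega_x$ and $1\le i\le\Omega_y$, where $\Omega_x\ge2$. The jump $(\alpha,i)\to(\beta,i)$ has rate $w_i^{\alpha\beta}$, the jump $(\alpha,i)\to(\alpha,j)$ has rate $w^\alpha_{ij}$, and there are no other jumps. Throughout, the network is finite and irreducible, every allowed jump has an allowed reverse, and the process is stationary with distribution $P_i^\alpha$. With sums over allowed jumps,
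\begin{equation}
\sigma_x\equiv\sum P_i^\alpha w_i^{\alpha\beta}\ln\frac{w_i^{\alpha\beta}}{w_i^{\beta\alpha}},\qquad
\sigma_y\equiv\sum P_i^\alpha w_{ij}^{\alpha}\ln\frac{w_{ij}^{\alpha}}{w_{ji}^{\alpha}},\qquad
\sigma\equiv\sigma_x+\sigma_y\ge0 .
\end{equation}
The rate $-\sigma_x$ is the heat absorbed in $x$ jumps. It equals the extracted work if these jumps conserve the internal energy on average, and we refer to it as work. If $\sigma=0$, all currents vanish. Hence $\sigma_x\neq0$ implies $\sigma>0$. The information flow is
\begin{equation}
h_x\equiv\sum P_i^\alpha w_i^{\alpha\beta}\ln\frac{P_i^\alpha}{P_i^\beta}
=\sum P_i^\alpha w_{ij}^{\alpha}\ln\frac{P_j^\alpha}{P_i^\alpha},
\label{hx}
\end{equation}
where the second form follows from stationarity.

The transfer entropy is defined through the discrete time chain $z_n$ whose jump probabilities are the rates multiplied by a small time step $\tau$. Writing $y_0^n=(y_0,\dots,y_n)$ and $H$ for the Shannon entropy,
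\begin{equation}
T_\tau\equiv\frac1\tau\lim_{n\to\infty}\left[H(y_n|y_0^{n-1})-H(y_n|z_{n-1})\right],\qquad
\T\equiv\T_{x\to y}\equiv\lim_{\tau\to0}T_\tau .
\label{te}
\end{equation}
The conditioning is on the entire past of $y$. Our lower bounds hold for the lower limit in $\tau$, so their proofs do not use the existence of the last limit. The main result of \cite{hart14} is
\begin{equation}
-\sigma_x\le h_x\le\min(\sigma_y,\T),\qquad
\T\le\overline\T\equiv\sum P_i^\alpha w^\alpha_{ij}\ln\frac{w_{ij}^\alpha}{\overline w_{ij}},
\label{old}
\end{equation}
where $\overline w_{ij}\equiv\sum_\alpha P_i^\alpha w^\alpha_{ij}/\sum_\alpha P_i^\alpha$.

We need one more parameter. Let $a$ be the largest heat exchanged in an allowed $x$ jump, and define
\begin{equation}
a\equiv\max\left|\ln\frac{w_i^{\alpha\beta}}{w_i^{\beta\alpha}}\right|,\qquad \ell\equiv(\Omega_x-1)\,a .
\label{ell}
\end{equation}
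For a two level subsystem, $\ell$ is the largest level splitting that the demon imposes. A bound on $\ell$ does not restrict $\Omega_y$, the rates of $y$, or the time scale of $x$.

\subsection{The reversed process}

The time reversed process is again bipartite, with the same stationary distribution and with rates
\begin{equation}
\tilde w_i^{\alpha\beta}=w_i^{\beta\alpha}P_i^\beta/P_i^\alpha,\qquad
\tilde w_{ij}^{\alpha}=w_{ji}^{\alpha}P_j^\alpha/P_i^\alpha .
\end{equation}
We mark its quantities with a tilde. In particular, $\tilde\ell$ is given by (\ref{ell}) with $\tilde w$ in place of $w$, so it depends on the stationary distribution. We have
\begin{equation}
\tilde\sigma=\sigma,\qquad \tilde\sigma_x=\sigma_x+2h_x,\qquad \tilde\T=\T-h_x .
\label{rev}
\end{equation}
The first two relations follow by substitution. The third is the stationary form of the identity in \cite{ito16}, and we recall its proof. The first term in (\ref{te}) is the entropy rate of $y$, which is invariant under time reversal. The second is
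\[
H(y_n|z_{n-1})=-\tau\sum P_i^\alpha w_{ij}^\alpha\left[\ln(\tau w_{ij}^\alpha)-1\right]+\mathrm O(\tau^2).
\]
Since $P_j^\alpha\tilde w_{ji}^\alpha=P_i^\alpha w_{ij}^\alpha$, we get $T_\tau-\tilde T_\tau=\sum P_i^\alpha w_{ij}^\alpha\ln(w_{ij}^\alpha/\tilde w_{ji}^\alpha)+\mathrm O(\tau)$. By (\ref{hx}), this sum is $h_x$.

\section{Thermal contacts and transfer entropy}
\label{sec3}

A \emph{contact} $c=(m,i)$ consists of a state $i$ of the demon and a pair $m=\{\alpha,\beta\}$ with $w_i^{\alpha\beta}>0$. We assign to it a rate and a probability distribution on $m$,
\begin{equation}
\gamma_c\equiv w_i^{\alpha\beta}+w_i^{\beta\alpha},\qquad
\mu_c(\alpha)\equiv w_i^{\beta\alpha}/\gamma_c,\qquad \mu_c(\beta)\equiv w_i^{\alpha\beta}/\gamma_c .
\end{equation}
Both probabilities are at least $1/(1+e^a)$.

A step of the chain from $(\alpha,i)$ can be generated by the following mutually exclusive events. Each contact $c=(m,i)$ occurs with probability $\tau\gamma_c$, whatever the value of $\alpha$. It redraws $x$ from $\mu_c$ if $\alpha\in m$, and has no effect otherwise. With probability $\tau w_{ij}^\alpha$ the demon jumps to $j$. With the remaining probability nothing happens.

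Let $c_k$ be the contact in step $k$, with $c_k=\emptyset$ if there is none, and let $K_{c_k}$ be the corresponding stochastic matrix for $x$, with $K_\emptyset$ the identity. We call $o_k=(c_k,y_k)$, with $o_0=y_0$, the \emph{record}. A trajectory has probability
\begin{equation}
P(z_0)\prod_{k=1}^nP(o_k|z_{k-1})\,K_{c_k}(x_{k-1},x_k).
\label{path}
\end{equation}
The information that the record acquires about $x$ is measured by
\begin{equation}
\hat I_n\equiv\sum_{k=1}^n\ln\frac{P(o_k|z_{k-1})}{P(o_k|o_0^{k-1})} .
\end{equation}
The contact rates do not depend on $x$. As shown in Appendix~\ref{appA}, this implies
\begin{equation}
\limsup_{n\to\infty}\frac{\langle\hat I_n\rangle}{n\tau}\le T_\tau+\mathrm O(\tau).
\label{record}
\end{equation}

We write $\langle\cdot\rangle_o$ for the \emph{open loop} average, in which $x_0$ and the whole record are held fixed and $x$ evolves with the matrices $K_{c_k}$. Suppose that a functional $\Psi_n$ satisfies $\langle e^{\Psi_n}\rangle_o\le C$, with one constant $C$ for all $n$, all records and all initial conditions. Multiplying (\ref{path}) by $e^{-\hat I_n}$ replaces $P(o_k|z_{k-1})$ by $P(o_k|o_0^{k-1})$, which does not involve $x$. Summing first over $x_1^n$ therefore gives $\langle e^{\Psi_n-\hat I_n}\rangle\le C$. Jensen's inequality and (\ref{record}) yield
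\begin{equation}
\limsup_{n\to\infty}\frac{\langle\Psi_n\rangle}{n\tau}\le T_\tau+\mathrm O(\tau).
\label{principle}
\end{equation}
The initial condition may include an auxiliary variable that is drawn together with $z_0$ and does not influence the dynamics. This change of measure is the one behind feedback fluctuation relations \cite{saga12} and gambling with causal side information \cite{perm11,vink16}. Taking the absorbed heat for $\Psi_n$ leads to the known bound $-\sigma_x\le\T$. We will use different functionals.

It is convenient to regard both the states and the contacts as nodes $v$ of a network. A contact with $x\in m$ then counts as two moves, $z\to c\to z'$, where $z'=z$ is possible. For $c=(\{\alpha,\beta\},i)$, the stationary fluxes per unit time are
\begin{equation}
F_{(\alpha,i),(\alpha,j)}=P_i^\alpha w_{ij}^\alpha,\qquad
F_{(\alpha,i),c}=P_i^\alpha\gamma_c,\qquad
F_{c,(\alpha,i)}=(P_i^\alpha+P_i^\beta)\gamma_c\mu_c(\alpha).
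\end{equation}
At each node the inflow equals the outflow, which we denote by $F_v$. We define antisymmetric increments by $\xi_{(\alpha,i),c}=-\xi_{c,(\alpha,i)}=\ln\mu_c(\alpha)$, and $\xi=0$ for $y$ jumps. The two links $(\alpha,i)\to c\to(\beta,i)$ both carry the net current $P_i^\alpha w_i^{\alpha\beta}-P_i^\beta w_i^{\beta\alpha}$. Their increments add up to $\ln(w_i^{\beta\alpha}/w_i^{\alpha\beta})$, and their logarithmic flux ratios add up to $\ln(P_i^\alpha w_i^{\alpha\beta}/P_i^\beta w_i^{\beta\alpha})$. Therefore
\begin{equation}
\sum_{v,v'}F_{vv'}\,\xi_{vv'}=-\sigma_x,\qquad \sum_{v,v'}F_{vv'}\ln\frac{F_{vv'}}{F_{v'v}}=\sigma .
\label{network}
\end{equation}

\section{Inequalities for transfer entropy and dissipation}
\label{sec4}

The argument has two parts. Large swings of the accumulated heat, up and down, cost transfer entropy. A process that dissipates little cannot avoid such swings.

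\subsection{Fluctuation inequality}

Fix $b>\ell$ and attach a window to every node,
\begin{equation}
I_z\equiv[0,b],\qquad I_c\equiv\bigcap_{\alpha\in m}\big[\ln\mu_c(\alpha),\,b+\ln\mu_c(\alpha)\big].
\end{equation}
The window $I_c$ is not empty because $b>a$. An auxiliary variable $r$ follows the heat as long as it stays inside the windows. In a move $v\to v'$ we add $\xi_{vv'}$ to $r$ and then reset $r$ to the nearest point of $I_{v'}$. The reset can change $r$ only on entering a contact. Let $\hat U_n$ be the total amount removed at upper edges during $n$ steps, and $\hat D_n$ the total amount added at lower edges.

The pair $(z_n,r_n)$ is a Markov chain on a compact space with continuous update maps, so it has a stationary distribution. We start it from such a distribution. This can be chosen independently of $\tau$, because the transition kernel is the identity plus $\tau$ times a fixed generator. Then $\langle\hat U_n\rangle=n\tau U$ and $\langle\hat D_n\rangle=n\tau D$ with constants $U,D\ge0$. As $r$ is bounded, (\ref{network}) gives
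\begin{equation}
U-D=-\sigma_x .
\label{UD}
\end{equation}
For $t>0$ define
\begin{equation}
\theta_+\equiv\frac{te^b}{1+te^b},\qquad\theta_-\equiv\frac{te^\ell}{1+te^\ell}.
\label{theta}
\end{equation}
We now prove that, for every record and every initial condition,
\begin{equation}
\big\langle\exp(\theta_+\hat U_n-\theta_-\hat D_n)\big\rangle_o\le1+te^{b+\ell}.
\label{fluct}
\end{equation}
The proof combines the martingale built from a backward protocol \cite{chet11,manz21} with the no-trade interval and the shadow price of portfolio theory with transaction costs \cite{taks88,gerh13}.

Let $\pi_n$ be the uniform distribution on the states of $x$, and apply the contacts of the record in reverse order, $\pi_{k-1}\equiv\pi_kK_{c_k}$. Put $\epsilon_j\equiv\epsilon\sum_{l=0}^{j-1}e^{la}$, with $\epsilon$ fixed by $\epsilon_{\Omega_x}=1$. We claim that $\pi_k(S)\ge\epsilon_{|S|}$ for every set $S$ of states. (A similar geometric profile limits algorithmic cooling \cite{rodr16}.) For $k=n$ the claim follows from the convexity of $j\mapsto\epsilon_j$. A contact on $\{\alpha,\beta\}$ changes the weight of $S$ only if exactly one of the two states, say $\alpha$, lies in $S$. With $j=|S|$, the new weight is
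\[
\mu_c(\beta)\,\pi_k(S\setminus\{\alpha\})+\mu_c(\alpha)\,\pi_k(S\cup\{\beta\})
\ge\epsilon_{j-1}+\frac{\epsilon_{j+1}-\epsilon_{j-1}}{1+e^a}=\epsilon_j ,
\]
which proves the claim by induction. Applied to single states and to their complements, it gives
\begin{equation}
\epsilon\le\pi_k(\alpha)\le\epsilon e^\ell .
\label{range}
\end{equation}

Now consider
\begin{equation}
Z_k\equiv\exp(\theta_+\hat U_k-\theta_-\hat D_k)\left[1+te^{r_k}\pi_k(x_k)/\epsilon\right].
\end{equation}
It changes in step $k$ only if $c_k=c=(m,i)$ with $x_{k-1}\in m$. In that case $\pi_{k-1}(\alpha)=\pi_k(m)\mu_c(\alpha)$ for both $\alpha\in m$. Let $r'=r_{k-1}+\ln\mu_c(x_{k-1})$ be the value of $r$ at $c$ before the reset, let $r''$ be its value after the reset, and put $Y(r)\equiv te^r\pi_k(m)/\epsilon$. The square bracket in $Z_{k-1}$ equals $1+Y(r')$. Since $r_k=r''-\ln\mu_c(x_k)$ and $x_k$ is drawn from $\mu_c$, the square bracket in $Z_k$ has conditional mean $1+Y(r'')$.

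The slope of $\ln(1+Y)$ as a function of $r$ is $Y/(1+Y)$. At the upper edge, $r''=b+\ln\mu_c(\alpha)$ for some $\alpha\in m$, so (\ref{range}) gives $Y(r'')=te^b\pi_{k-1}(\alpha)/\epsilon\ge te^b$. The slope on $[r'',r']$ is then at least $\theta_+$, and
\[
e^{\theta_+(r'-r'')}\,[1+Y(r'')]\le1+Y(r').
\]
At the lower edge, $r''=\ln\mu_c(\alpha)$ for some $\alpha\in m$, so $Y(r'')\le te^\ell$. The slope on $[r',r'']$ is at most $\theta_-$, and
\[
e^{-\theta_-(r''-r')}\,[1+Y(r'')]\le1+Y(r').
\]
In all cases $\langle Z_k\rangle_o\le\langle Z_{k-1}\rangle_o$. Since $Z_0\le1+te^{b+\ell}$ and the square bracket is at least one, (\ref{fluct}) follows. Together with (\ref{principle}) it yields
\begin{equation}
\T\ge\theta_+U-\theta_-D .
\label{TUD}
\end{equation}

\subsection{Bound from the entropy production}

Next we show that, for every real $s$,
\begin{equation}
-s\sigma_x\le b\sigma+(e^s-1)D-(1-e^{-s})U .
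\label{cross}
\end{equation}
This inequality is related to first passage and milestoning estimates of dissipation \cite{neri22,blom24}. We need it for a window of finite width, and we prove it directly.

Let $\nu_v$ be the stationary law of $r$ at departures from $v$. It is the same for all targets, because the moves do not depend on $r$. By stationarity it is also the law of $r$ at arrivals in $v$, after the reset. Define the positive functions
\begin{equation}
f_v(\rho)\equiv1+(e^s-1)\,\nu_v(r\le\rho),\qquad
\varphi_{vv'}(\rho)\equiv\frac{f_v(\rho-\xi_{vv'})}{f_{v'}(\rho)} .
\end{equation}
The function $f_v$ equals $1$ below $I_v$ and $e^s$ above it. Hence
\[
\int\ln\varphi_{vv'}\,\dd\rho=-s\xi_{vv'}+\Theta_v-\Theta_{v'},\qquad
\Theta_v\equiv\int(\ln f_v-s\mathbf 1_{\rho\ge0})\,\dd\rho .
\]
We sum with the reversed fluxes. The terms with $\Theta$ cancel because inflow equals outflow, and (\ref{network}) gives
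\begin{equation}
\sum_{v,v'}F_{v'v}\int\ln\varphi_{vv'}\,\dd\rho=-s\sigma_x .
\label{c1}
\end{equation}

The average $\sum_vF_{vv'}f_v(\rho-\xi_{vv'})/F_{v'}$ equals $1+(e^s-1)\Pr(r'\le\rho)$, where $r'$ is the value of $r$ on arrival in $v'$ before the reset. In the interior of $I_{v'}$ this coincides with $f_{v'}$. Its relative deviation from $f_{v'}$ is $(e^s-1)\Pr(r'\le\rho)$ below the window and $-(1-e^{-s})\Pr(r'>\rho)$ above it. The integrals of these two probabilities are the mean resets at the two edges. Thus
\begin{equation}
\sum_{v,v'}F_{vv'}\int(\varphi_{vv'}-1)\,\dd\rho=(e^s-1)D-(1-e^{-s})U .
\label{c2}
\end{equation}

Finally, $\ln u\le u-1$ with $u=F_{vv'}\varphi_{vv'}/F_{v'v}$ gives
\begin{equation}
F_{v'v}\ln\varphi_{vv'}-F_{vv'}(\varphi_{vv'}-1)\le F_{v'v}\ln\frac{F_{v'v}}{F_{vv'}}-F_{v'v}+F_{vv'} .
\label{c3}
\end{equation}
By construction, one of the intervals $I_v+\xi_{vv'}$ and $I_{v'}$ contains the other and has length $b$. Outside this interval $\varphi_{vv'}=1$. We integrate (\ref{c3}) over it and sum over all moves. By (\ref{network}) the right hand side becomes $b\sigma$, so (\ref{c1}) and (\ref{c2}) prove (\ref{cross}).

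For $\sigma_x\ne0$, the choice $s=-b\sigma/\sigma_x$ turns (\ref{cross}) into $(e^s-1)(D-e^{-s}U)\ge0$. For either sign of $\sigma_x$, the larger of $U$ and $D$ is therefore at most $e^{|s|}$ times the smaller. With (\ref{UD}) we obtain
\begin{equation}
\min(U,D)\ge\frac{|\sigma_x|}{e^{\lambda b}-1},\qquad\lambda\equiv\frac{\sigma}{|\sigma_x|}.
\label{minUD}
\end{equation}

\subsection{The gap between $h_x$ and $\T$}

We insert (\ref{UD}) and (\ref{minUD}) into (\ref{TUD}). For $\sigma_x>0$ the result is
\begin{equation}
\frac{\T-\max(-\sigma_x,0)}{|\sigma_x|}\ge\frac{\theta_+-\theta_-}{e^{\lambda b}-1}-\theta_- .
\label{comb}
\end{equation}
For $\sigma_x<0$ the last term is $-(1-\theta_+)$ instead. The pairs (\ref{theta}) are exactly the pairs in $(0,1)^2$ whose odds have ratio $e^{b-\ell}$. This set is invariant under $(\theta_+,\theta_-)\to(1-\theta_-,1-\theta_+)$, so (\ref{comb}) holds for both signs.

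Let $\lambda<1$ and $b>\ell/(1-\lambda)$, so that $p\equiv e^{(b-\ell)/2}>q\equiv e^{\lambda b/2}>1$. The pair
\[
\theta_+=\frac{p(p-q)}{p^2-1},\qquad\theta_-=\frac{p-q}{q(p^2-1)}
\]
has odds ratio $p^2$. It makes the right hand side of (\ref{comb}) equal to $(p-q)^2/[(p^2-1)(q^2-1)]$. Taking the supremum over $b$, we define, for $0<\lambda<1$,
\begin{equation}
\phi_\ell(\lambda)\equiv\sup_{b>\ell/(1-\lambda)}
\frac{\sinh^2[(b-\ell-\lambda b)/4]}{\sinh[(b-\ell)/2]\,\sinh(\lambda b/2)}>0 .
\label{phi}
\end{equation}
Any admissible $b$ gives a bound in closed form. We have proved
\begin{equation}
\T\ge\max(-\sigma_x,0)+|\sigma_x|\,\phi_\ell\!\left(\frac{\sigma}{|\sigma_x|}\right)
\qquad\text{if }|\sigma_x|>\sigma .
\label{master}
\end{equation}

Our two main inequalities are special cases of (\ref{master}), valid for every system of Sec.~\ref{sec2}. First, we apply it to the reversed process. By (\ref{rev}), the condition $\tilde\sigma_x>\tilde\sigma$ reads $2h_x>\sigma_y$, and we obtain
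\begin{equation}
\boxed{\;-\sigma_x\le h_x\le\T-(2h_x+\sigma_x)\,\phi_{\tilde\ell}\!\left(\frac{\sigma_y+\sigma_x}{2h_x+\sigma_x}\right)<\T
\qquad\text{if }h_x>\frac{\sigma_y}{2}.\;}
\label{mainh}
\end{equation}
This strengthens (\ref{old}), and it contains the statement of \cite{hart16,mats18} that $h_x=\T$ requires $h_x\le\sigma_y/2$. For a sensor with $\sigma_x=0$ and $h_x>\sigma_y/2$, it bounds the sensory capacity $h_x/\T$ by $1/[1+2\phi_{\tilde\ell}(\sigma_y/2h_x)]$.

Second, for an engine with $\sigma_x<0$ and efficiency $\eta\equiv-\sigma_x/\sigma_y$, we have $\lambda=1/\eta-1$. Hence
\begin{equation}
\boxed{\;-\sigma_x\le\frac{\T}{1+\phi_\ell(1/\eta-1)}\qquad\text{if }\eta>\frac12 .\;}
\label{mainw}
\end{equation}
For given $\ell$, this bound is uniform over all finite demons.

A simpler inequality follows from the choice $b=\ell+4$ and $\theta_\pm=(1\pm\tanh1)/2$ in (\ref{TUD}). Relation (\ref{minUD}) gives $U+D\ge|\sigma_x|\coth(\lambda b/2)\ge2\sigma_x^2/(b\sigma)$. Since $\tanh1>3/4$,
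\begin{equation}
\sigma_x^2\le\tfrac43(\ell+4)\,\sigma\left(\T+\tfrac12\sigma_x\right),
\label{tur}
\end{equation}
with no condition on the efficiency. This has the form of an uncertainty relation in which the transfer entropy replaces a variance. For an engine with $\lambda\le1/(\ell+4)$ it gives $\T\ge\frac54|\sigma_x|$, whereas $\sigma_y=(1+\lambda)|\sigma_x|<\frac54|\sigma_x|$. Thus
\begin{equation}
\sigma_y<\T\qquad\text{if }\eta\ge\frac{\ell+4}{\ell+5}.
\label{order}
\end{equation}

\subsection{Two level subsystem}
\label{twolevel}

For $\Omega_x=2$ the function $\phi_\ell$ can be improved to
\begin{equation}
\psi_\ell(\lambda)\equiv\frac1{2\ell}\int_{\lambda\ell}^{\ell}\left[\frac{\tanh(r/2)}{\tanh(\lambda\ell/2)}-1\right]\dd r .
\label{psi}
\end{equation}
More precisely, we show that
\begin{equation}
\T\ge\max(-\sigma_x,0)+|\sigma_x|\,\psi_\ell(\lambda)
\qquad\text{if }\Omega_x=2,\quad\lambda<1,\quad\lambda\ell\le4 .
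\label{two}
\end{equation}
This allows $\psi$ to replace $\phi$ in (\ref{mainw}). The same is true for (\ref{mainh}) if the reversed process satisfies these conditions.

With two levels, every contact redraws $x$. We cut the trajectory into excursions $\omega=(v_0,\dots,v_L)$ between successive contacts $v_0=c$ and $v_L=c'$. During an excursion $x$ keeps one value $\alpha$, and the increments add up to
\begin{equation}
\delta(\omega)=\ln\frac{\mu_{c'}(\alpha)}{\mu_c(\alpha)}\in[-\ell,\ell].
\end{equation}
The excursion occurs at the rate $G(\omega)=F_{v_0v_1}\prod_{l=1}^{L-1}F_{v_lv_{l+1}}/F_{v_l}$. For the reversed excursion $\bar\omega$ we have $\delta(\bar\omega)=-\delta(\omega)$ and $G(\omega)/G(\bar\omega)=\prod_{l=0}^{L-1}F_{v_lv_{l+1}}/F_{v_{l+1}v_l}$. Each move belongs to exactly one excursion, and the length $L$ has an exponential tail. Therefore (\ref{network}) becomes
\begin{equation}
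\sum_\omega G(\omega)\,\delta(\omega)=-\sigma_x,\qquad\sum_\omega G(\omega)\ln\frac{G(\omega)}{G(\bar\omega)}=\sigma .
\label{exc}
\end{equation}

For $0<\theta<1$ let $g_\theta(\delta)\equiv\ln(1-\theta+\theta e^\delta)$, and let $\Psi_n$ be the sum of $g_\theta(\delta)$ over the complete excursions within $n$ steps. In the open loop average the values of $x$ in different excursions are independent, and $\sum_\alpha\mu_c(\alpha)e^{\delta}=1$. Hence $\langle e^{\Psi_n}\rangle_o=1$, and (\ref{principle}) gives
\begin{equation}
\T\ge\sum_\omega G(\omega)\,g_\theta(\delta(\omega)).
\label{Tg}
\end{equation}

Put $s\equiv\lambda\ell$ and define $\theta$, $N$, $B$ and $A$ by
\begin{equation}
\begin{gathered}
2\theta-1=\frac{\tanh(s/2)}{\tanh(\ell/2)},\qquad N=\ln\frac{\cosh(\ell/2)}{\cosh(s/2)},\\
B=\frac{N}{2\sinh^2(s/2)},\qquad A\ell=\frac{\ell+s}2+N\coth\frac s2+Bs .
\end{gathered}
\label{const}
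\end{equation}
Then $A-B\lambda=1+\psi_\ell(\lambda)$. In Appendix~\ref{appB} we prove that, if $0<s<\ell$ and $s\le4$,
\begin{equation}
G_+g_\theta(\delta)+G_-g_\theta(-\delta)\ge(G_+-G_-)\left(A\delta-B\ln\frac{G_+}{G_-}\right)
\label{scalar}
\end{equation}
for all $G_\pm>0$ and $|\delta|\le\ell$. We take $G_+=G(\omega)$ and $G_-=G(\bar\omega)$ and sum over $\omega$. With (\ref{exc}) and (\ref{Tg}) this gives $\T\ge-A\sigma_x-B\sigma$, which is (\ref{two}) for $\sigma_x<0$. For $\sigma_x>0$ we use (\ref{Tg}) with $g_{1-\theta}(\delta)=\delta+g_\theta(-\delta)$, and (\ref{scalar}) with $-\delta$ in place of $\delta$. The result is $\T\ge(A-1)\sigma_x-B\sigma$, which completes the proof of (\ref{two}).

\section{Four state system and its extension to a ladder}
\label{sec5}

We test the bounds on a demon with two states that tilts a ladder of $\Omega_x$ levels in opposite directions. Let $p_1(\alpha)\propto e^{-a\alpha}$ and $p_2(\alpha)\propto e^{a\alpha}$ be normalized. For $1/2<\theta\le1$ let $q_1=(1-\theta)p_1+\theta p_2$ and $q_2=\theta p_1+(1-\theta)p_2$. The rates are
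\begin{equation}
w_i^{\alpha,\alpha\pm1}=\gamma\,p_i(\alpha\pm1),\qquad
w_{12}^\alpha=\frac{q_1(\alpha)}{p_1(\alpha)},\qquad w_{21}^\alpha=\frac{q_2(\alpha)}{p_2(\alpha)} .
\end{equation}
The model is invariant under reflecting the ladder and exchanging the states of the demon. Hence $P_i^\alpha\to p_i(\alpha)/2$ for $\gamma\to\infty$. By stationarity, $-\sigma_x=\sum P_i^\alpha w_{ij}^\alpha\ln[p_j(\alpha)/p_i(\alpha)]$. Thus $\sigma_x$, $\sigma_y$, $h_x$ and $\overline\T$ are all sums over $y$ jumps. In terms of the relative entropy $\KL$, their limits are
\begin{equation}
-\sigma_x,\;h_x\to(2\theta-1)\Delta,\qquad\sigma\to\KL(q_1\|q_2),\qquad\overline\T\to\KL(q_1\|p_1),
\label{limits}
\end{equation}
where $\Delta\equiv\KL(p_2\|p_1)$. Moreover $\tilde\ell\to\ell$, so (\ref{mainh}) and (\ref{mainw}) coincide in this limit. We always take $\gamma\to\infty$ first, and we use $\T\le\overline\T$.

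For $\Omega_x=2$, choose $\theta$ as in (\ref{const}). The model is then the four state system of \cite{hart14} with $\Delta\mu_x=\ell$ and $\Delta\mu_y=\ell+s$. It consists of a single cycle, so $\lambda=s/\ell$ for every $\gamma$. The limits (\ref{limits}) are
\[
-\sigma_x\to\ell\tanh\frac s2,\qquad\overline\T\to N+\frac{\ell+s}2\tanh\frac s2 ,
\]
and $\overline\T/|\sigma_x|\to1+\psi_\ell(\lambda)$. Together with (\ref{two}), this proves
\begin{equation}
\boxed{\;\sup\frac{-\sigma_x}{\T}=\frac1{1+\psi_\ell(1/\eta-1)}
\qquad\text{if }\frac12<\eta<1\text{ and }\eta\ge\frac{\ell}{\ell+4},\;}
\label{optimum}
\end{equation}
where the supremum runs over all systems with $\Omega_x=2$, given $\ell$, given $\eta$ and any finite $\Omega_y$. In this range no amount of memory improves on a demon with two states. For example, with splittings of at most $2k_BT$ and efficiency $0.9$, less than $41\%$ of the transfer entropy can become work.

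For $\ell\le4$ the last condition in (\ref{optimum}) is automatic. When it fails we do not determine the supremum. However, $\psi_\ell(\lambda)\le1/(e^{\lambda\ell}-1)$, so the four state system shows that the supremum is then larger than $1-e^{-4}>0.98$.

We now return to arbitrary $\Omega_x$. For $\theta=1$ we have $\eta=1/2$, and $-\sigma_x$, $h_x$, $\T$ and $\sigma_y/2$ all tend to $\Delta$. Adding an independent driven cycle to the demon raises $\sigma_y$ at will and leaves $\sigma_x$, $h_x$ and $\overline\T$ unchanged. For every $\Omega_x$ and $a>0$, the threshold $1/2$ in (\ref{mainh}) and (\ref{mainw}) therefore cannot be lowered.

For $a\to0$ at fixed $\theta<1$, expanding the relative entropies to second order gives $\sigma\sim(2\theta-1)^2\Delta$ and $\overline\T\sim\theta^2\Delta$. Hence
\begin{equation}
\lambda\to\lambda_0\equiv2\theta-1,\qquad\frac{\overline\T}{|\sigma_x|}-1\to\frac{(1-\lambda_0)^2}{4\lambda_0}.
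\end{equation}
The choice $b=\sqrt\ell$ in (\ref{phi}) has the same limit, so the general bounds are asymptotically optimal. In this limit (\ref{mainw}) becomes $-\sigma_x\le4\eta(1-\eta)\T$. The same parabola is known as an identity for $h_x/\overline\T$ in linear Langevin models, with $h_x/\sigma_y$ as the efficiency \cite{mats18}.

For $a\to\infty$ at fixed $\theta<1$, the distributions $p_1$ and $p_2$ concentrate on the two ends of the ladder. Then $\Delta\sim\ell$, $\overline\T\sim\theta\ell$ and $\sigma\to(2\theta-1)s_0$, where $s_0\equiv\ln[\theta/(1-\theta)]$. Hence
\begin{equation}
\lambda\ell\to s_0,\qquad\frac{\overline\T}{|\sigma_x|}-1\to\frac1{e^{s_0}-1}.
\end{equation}
The choice $b=\ell+\sqrt\ell$ in (\ref{phi}) again has the same limit. In particular, the factor $\Omega_x-1$ in (\ref{ell}) cannot be reduced. Letting $\theta\to1$ afterwards makes the ratios of $-\sigma_x$, $h_x$, $\sigma_y$ and $\T$ all tend to one. A uniform trade-off between these four rates thus requires a parameter such as $\ell$.

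\section{Conclusion}
\label{sec6}

For finite irreducible bipartite systems with reversible transitions, the two upper bounds on $h_x$ found in \cite{hart14} cannot both be tight. Once $h_x$ exceeds half of the demon's dissipation, it falls short of the transfer entropy by at least the amount given in (\ref{mainh}). This turns the equality case of \cite{hart16} into a quantitative trade-off. For the extracted work, the bound (\ref{mainw}) does not depend on the design of the demon. By (\ref{tur}), at fixed $\ell$ the transfer entropy per unit of work diverges at least as $1/(1-\eta)$ when the efficiency approaches one.

For two level subsystems, the four state model of \cite{hart14} with fast $x$ jumps is optimal in the range stated in (\ref{optimum}). The exact optimum outside this range remains open, as does the one for $\Omega_x>2$ at intermediate $\ell$. Our proofs use a finite $\ell$, and it would be interesting to know what replaces this parameter for a particle diffusing in an unbounded potential.

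\appendix

\section{Proof of relation (\ref{record})}
\label{appA}

The $k$th term of $\langle\hat I_n\rangle$ is $H(o_k|o_0^{k-1})-H(o_k|z_{k-1})$. By the chain rule, and because conditioning reduces entropy, it is at most
\[
\left[H(y_k|y_0^{k-1})-H(y_k|z_{k-1})\right]+\left[H(c_k|y_{k-1},y_k)-H(c_k|z_{k-1},y_k)\right].
\]
The first bracket tends to $\tau T_\tau$ as $k\to\infty$. For any conditional distribution $Q$, the second bracket is at most
\[
\left\langle\ln\frac{P(c_k|z_{k-1},y_k)}{Q(c_k|y_{k-1},y_k)}\right\rangle .
\]
If $y$ jumps there is no contact, and we take $Q(\emptyset|i,j)=1$. If $y$ stays in $i$, we take $Q(c|i,i)=\tau\gamma_c$ for the contacts at $i$ and give the remaining weight to $\emptyset$. The true conditional probability of $c$ is $\tau\gamma_c/(1-\tau\sum_jw^\alpha_{ij})\ge\tau\gamma_c$. The logarithm is therefore nonpositive if there is no contact. It is $\mathrm O(\tau)$ if there is one, and this has probability $\mathrm O(\tau)$. So the second bracket is $\mathrm O(\tau^2)$ uniformly in $k$, which proves (\ref{record}).

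\section{Proof of relation (\ref{scalar})}
\label{appB}

In this appendix we write $g\equiv g_\theta$, $t_r\equiv\tanh(r/2)$, $\kappa\equiv2\theta-1=t_s/t_\ell$ and $k\equiv4\theta(1-\theta)=1-\kappa^2$. We first show that
\begin{equation}
A\ge\theta/\kappa>1,\qquad(A-\theta)^2\le kB .
\label{AB}
\end{equation}
Since $2N=\int_s^\ell t_r\,\dd r$, integration by parts in (\ref{const}) gives
\begin{equation}
\ell\left(A-\frac\theta\kappa\right)=Bs-\frac1{2t_s}\int_s^\ell r\,\dd t_r .
\label{parts}
\end{equation}
We have $r\,\dd t_r=(r/\sinh r)\,t_r\,\dd r$, and $r/\sinh r$ decreases. The subtracted term is thus at most $Ns/(t_s\sinh s)=Bs$. This proves the first part of (\ref{AB}).

For the second part, define
\[
\chi_r\equiv\frac r{2t_r},\qquad R\equiv\frac{2N}{1-e^{-2N}},\qquad X\equiv\frac{2\kappa}k(A-\theta)=1+\frac{2\kappa}k\left(A-\frac\theta\kappa\right).
\]
From $1-e^{-2N}=k\sinh^2(s/2)/\kappa^2$ we get $B=kR/(4\kappa^2)$, so the claim is $X\le\sqrt R$. Since $\chi_r$ increases, $\int_s^\ell r\,\dd t_r\ge\chi_s(t_\ell^2-t_s^2)$, and (\ref{parts}) yields
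\[
X-1\le\frac{\chi_s}{2\chi_\ell}(R-1).
\]
It therefore suffices to show $(\sqrt R+1)\chi_s\le2\chi_\ell$.

On the one hand, $R=N+N\coth N\le1+N+N^2/3$, so $\sqrt R\le1+N/\sqrt3$. On the other hand, for $u\ge0$,
\[
\sinh u\cosh u-u\ge\frac{2\sinh^3u}{3\cosh u}.
\]
Indeed, both sides vanish at $u=0$, the left side has derivative $2\sinh^2u$, and the derivative of the right side is at most that. This means $(u\coth u)'\ge\frac23\tanh u$, and integration from $s/2$ to $\ell/2$ gives $\chi_\ell\ge\chi_s+2N/3$. For $s\le4$ we have $\chi_s\le2\coth2<4/\sqrt3$, whence
\[
(\sqrt R+1)\chi_s\le2\chi_s+\tfrac43N\le2\chi_\ell .
\]
This proves (\ref{AB}). The condition $s\le4$ is used only here.

We turn to (\ref{scalar}). Exchanging $G_+$ and $G_-$ if necessary, we may assume $\delta\ge0$. Put $f\equiv\ln(G_+/G_-)$, $v\equiv\sinh^2(\delta/2)$ and
\[
E(\delta)\equiv\frac{g(\delta)+g(-\delta)}2=\frac12\ln(1+kv),\qquad
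M(\delta)\equiv A\delta-\frac{g(\delta)-g(-\delta)}2 .
\]
Both are nonnegative, the second because $g'<1<A$. Relation (\ref{scalar}) reads
\[
(G_++G_-)E\ge(G_+-G_-)(M-Bf).
\]
For $f\le0$ the right hand side is nonpositive. For $f>0$ we have to show
\begin{equation}
S(f)\equiv\max_{0\le\delta\le\ell}\left[M(\delta)-E(\delta)\coth\frac f2\right]\le Bf .
\label{S}
\end{equation}
The bracket equals $A\delta-[e^fg(\delta)+g(-\delta)]/(e^f-1)$, which is strictly concave in $\delta$. It is stationary when
\begin{equation}
e^f=\frac{A-g'(-\delta)}{A-g'(\delta)} .
\label{stat}
\end{equation}
This equation defines an increasing bijection from $0\le\delta\le\ell$ onto an interval $0\le f\le f_*$.

For $f\ge f_*$ the maximum in (\ref{S}) lies at $\delta=\ell$. Since $g(\pm\ell)=N\pm(\ell+s)/2$,
\[
S(f)=Bs+N\coth\frac s2-N\coth\frac f2 .
\]
The right hand side is concave on $f>0$, and its tangent at $f=s$ is $Bf$. Hence (\ref{S}) holds for $f\ge f_*$.

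For $0<f<f_*$ the maximizer solves (\ref{stat}). Let $\theta'\equiv(A-1)\theta/(A-\theta)$ and $k'\equiv4\theta'(1-\theta')$. The first part of (\ref{AB}) gives $1/2\le\theta'<\theta$, so $k\le k'\le1$. Direct calculation shows
\[
[g'(\delta)-g'(-\delta)]^2=\frac{k^2v(1+v)}{(1+kv)^2},\qquad
[A-g'(\delta)][A-g'(-\delta)]=(A-\theta)^2\,\frac{1+k'v}{1+kv}.
\]
By (\ref{stat}), the ratio of these two expressions is $4\sinh^2(f/2)$. Differentiating $S$ at the stationary point, we find
\begin{equation}
S'(f)=\frac{E(\delta)}{2\sinh^2(f/2)}
=\frac{(A-\theta)^2}{k}\,\frac{(1+kv)\ln(1+kv)}{kv}\,\frac{1+k'v}{1+v}.
\label{Sprime}
\end{equation}
With $u\equiv\ln(1+kv)$, the logarithmic derivative of (\ref{Sprime}) with respect to $v$, multiplied by $(1+v)(1+k'v)$, is
\[
k\,\frac{1+v}{1+kv}\;\frac{1+k'v}{1+kv}\;\frac{e^u-1-u}{u^2}\;\frac{u}{1-e^{-u}}-(1-k').
\]
Each of the four fractions is positive and nondecreasing in $v$. There is therefore an $f_1\in[0,f_*]$ such that $S$ is concave on $[0,f_1]$ and convex on $[f_1,f_*]$.

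As $f\to0$ the maximizer tends to zero, so $S\to0$, and $S'\to(A-\theta)^2/k\le B$ by (\ref{AB}). Concavity gives $S(f)\le Bf$ on $[0,f_1]$. On $[f_1,f_*]$ the function $S(f)-Bf$ is convex and nonpositive at both ends, hence nonpositive throughout. This proves (\ref{S}), and with it (\ref{scalar}).

\begin{thebibliography}{99}
\footnotesize
\bibitem{szil29} Szilard L, 1929 \emph{Z. Phys.} \textbf{53} 840
\bibitem{parr15} Parrondo J M R, Horowitz J M and Sagawa T, 2015 \emph{Nat. Phys.} \textbf{11} 131
\bibitem{saga12} Sagawa T and Ueda M, 2012 \emph{Phys. Rev. E} \textbf{85} 021104
\bibitem{ito13} Ito S and Sagawa T, 2013 \emph{Phys. Rev. Lett.} \textbf{111} 180603
\bibitem{alla09} Allahverdyan A E, Janzing D and Mahler G, 2009 \emph{J. Stat. Mech.} P09011
\bibitem{hart14} Hartich D, Barato A C and Seifert U, 2014 \emph{J. Stat. Mech.} P02016, arXiv:1402.0419
\bibitem{horo14} Horowitz J M and Esposito M, 2014 \emph{Phys. Rev. X} \textbf{4} 031015
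\bibitem{sand14} Horowitz J M and Sandberg H, 2014 \emph{New J. Phys.} \textbf{16} 125007
\bibitem{horo15} Horowitz J M, 2015 \emph{J. Stat. Mech.} P03006
\bibitem{chet19} Ch\'etrite R, Rosinberg M L, Sagawa T and Tarjus G, 2019, arXiv:1905.06216
\bibitem{leig26} Leighton M P, Betancourt J M, Emonet T, Machta B B and Abbott M C, 2026, arXiv:2607.16639
\bibitem{ito16} Ito S, 2016 \emph{Sci. Rep.} \textbf{6} 36831, arXiv:1605.00301
\bibitem{tano23} Tanogami T, Van Vu T and Saito K, 2023, arXiv:2305.18914
\bibitem{hart16} Hartich D, Barato A C and Seifert U, 2016 \emph{Phys. Rev. E} \textbf{93} 022116, arXiv:1509.02111
\bibitem{mats18} Matsumoto T and Sagawa T, 2018 \emph{Phys. Rev. E} \textbf{97} 042103, arXiv:1711.00264
\bibitem{perm11} Permuter H H, Kim Y-H and Weissman T, 2011 \emph{IEEE Trans. Inf. Theory} \textbf{57} 3248
\bibitem{vink16} Vinkler D A, Permuter H H and Merhav N, 2014, arXiv:1404.6788
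\bibitem{chet11} Ch\'etrite R and Gupta S, 2011 \emph{J. Stat. Phys.} \textbf{143} 543
\bibitem{manz21} Manzano G, Subero D, Maillet O, Fazio R, Pekola J P and Rold\'an \'E, 2021 \emph{Phys. Rev. Lett.} \textbf{126} 080603
\bibitem{taks88} Taksar M, Klass M J and Assaf D, 1988 \emph{Math. Oper. Res.} \textbf{13} 277
\bibitem{gerh13} Gerhold S, Muhle-Karbe J and Schachermayer W, 2013 \emph{Finance Stoch.} \textbf{17} 325, arXiv:1005.5105
\bibitem{rodr16} Rodr\'iguez-Briones N A and Laflamme R, 2016 \emph{Phys. Rev. Lett.} \textbf{116} 170501
\bibitem{neri22} Neri I, 2022, arXiv:2207.06745
\bibitem{blom24} Blom K, Song K, Vouga E, Godec A and Makarov D E, 2023, arXiv:2310.06833
\end{thebibliography}

\end{document}
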